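# Individual Regret without Coordination: UCB and Greedy in Cooperative Stochastic Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $m$ agents who play the same $A$-armed stochastic bandit for $T$ rounds and relay their rewards over a connected graph of diameter $D$. Barnea, Lancewicki and Mansour obtained diameter-free individual regret by letting agents adopt each other's eliminations, and asked whether UCB admits such a guarantee. We prove a synchronization theorem for a general class of index policies, in which the noise of the rewards does the work of the elimination messages.

The theorem answers their question. On every connected graph, variance-aware UCB gives every agent regret $\tilde O(\sqrt{AT/m}+A)$. With a unique optimal action it also gives $\tilde O(\mathcal R/m+A)$, where $\mathcal R=\sum_{\Delta_a>0}\log(T)/\Delta_a$. The original UCB1 has the same guarantees when the variances are bounded below, and misses them by a polynomial factor when the rewards are deterministic.

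We then show that on graphs of large diameter, optimism is unnecessary too. Agents who always play the empirically best action have individual regret $\tilde O(A+AT/D)$ on every graph and every instance. This bound improves as the diameter grows, and on the path it is tight in all three parameters up to logarithmic factors.

## 1 Introduction

In a cooperative Multi-Armed Bandit (MAB), the vertices of a graph are agents who face the same reward distributions. Each agent passes what she learns to her neighbors, so an observation travels one edge per round. Group regret measures the average loss of the agents. Individual regret asks for a guarantee for each of them, wherever she sits in the graph.

Barnea, Lancewicki and Mansour [1] showed that individual regret need not grow with the diameter. Their version of Successive Elimination, Coop-SE, achieves $O(\mathcal R/m+A\log T)$ when it samples the active actions at random. With enough agents, the dependence on the gaps disappears, even on a path.

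The simplest cooperative procedure is to run a standard single-agent policy on all the rewards seen so far. This paper determines what that procedure achieves for UCB and for the greedy policy.

### 1.1 Synchronization and individual regret bounds

An individual guarantee requires that no agent explores alone. In Coop-SE this holds because the agents exchange their decisions. The active set changes at most $A$ times, and between changes nearby agents have the same active set.

An index policy has no such stable state. Neighbors always hold different data, the leading action may change in every round, and a tiny difference between two indices decides who explores. The authors of [1] identify the lack of synchronization as the obstacle for UCB, and note that enforcing it explicitly costs the diameter.

We show that the obstacle is real for deterministic rewards and that noise removes it. Nearby agents tend to disagree only when two indices are almost tied, and noisy indices cannot stay almost tied for long.

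### 1.2 Key contributions

Throughout, $\tilde O$ hides powers of $\log(mTA)$.

- **Synchronization (Theorem 2).** Under any accurate index policy, on any connected graph, each agent spends only $\tilde O(A/\rho+A/(m\rho^2))$ rounds on actions whose estimation radius exceeds $\rho$.
- **UCB (Theorems 1 and 3).** UCB-V has diameter-free individual regret for all rewards in $[0,1]$. So does UCB1 when the variances are bounded below. With deterministic rewards, UCB1 can cost an agent $\Omega(\sqrt T/m^{1/4})$.
- **Greedy (Theorem 4).** With no exploration bonus, every agent has regret $\tilde O(A+AT/D)$. The regret is $\tilde O(A)$ if $D\ge T$, or if all positive gaps exceed a threshold of order $\tilde O(A/D)$.
- **Tightness (Theorem 5).** On a path, Greedy has worst-case regret $\Omega(\min\{T,A+AT/D\})$. Moreover, $D$ cannot be replaced by $m$ in the upper bound.

| Algorithm | Regret | Individual | Coordination |
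|---|---|---|---|
| Coop-UCB2 [2], DDUCB [3] | $\mathcal R/m$ + spectral term | no | consensus, graph parameters |
| UCB-TCOM [4] | $\mathcal R/m+AD$ | yes | uses $D$ to synchronize |
| Coop-SE [1] | $\mathcal R/m+A\log T$ | yes | elimination messages |
| UCB-V (this paper) | $\tilde O(\mathcal R/m+A)$ | yes | none |
| UCB1, noisy rewards (this paper) | $\tilde O(\mathcal R/m+A)$ | yes | none |
| Greedy (this paper) | $\tilde O(A+AT/D)$ | yes | none |

Our logarithmic factors are much larger than those of [1], and we have not optimized them.

### 1.3 Relation to prior algorithms

The policies are classical. UCB1 is due to Auer, Cesa-Bianchi and Fischer [5], and UCB-V to Audibert, Munos and Szepesvári [6]. Our contribution is the analysis.

We take from [1] the observation that $j$ rounds of agreement within distance $j$ produce about $j^2$ samples. Our potential argument is a discrete relative of Tanaka's formula and Doob's upcrossing inequality. Lemma 5 uses the stopping argument behind Burkholder's weak-type inequality [7].

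### 1.4 Related work

**UCB on networks.** Kolla, Jagannathan and Gopalan [8] studied UCB1 when rewards travel only one hop, and showed that it can gain almost nothing from a star network. Bounds for UCB with message passing or consensus depend on covering numbers, spectral quantities, neighborhood sizes or the diameter [2, 3, 4, 9, 10]. We know of no earlier graph-independent individual bound of the form $\tilde O(\mathcal R/m+A)$ for UCB.

**Greedy agents.** A single greedy learner has linear regret in general [11]. Bala and Goyal [12] proved asymptotic learning results for myopic agents in infinite societies, and Zollman [13] observed in simulations that sparse networks can be more reliable than dense ones.

The closest regret result is by Immorlica, Mao, Slivkins and Wu [14]. They design a multi-level information structure under which myopic users attain near-optimal total regret, for a constant number of actions with means in $[1/3,2/3]$. The use of independent histories to prevent herding is a central idea of their work. Here the graph is given, the bound holds for each agent, and the dependence on $A$ is linear.

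## 2 Model and problem formulation

**Stochastic MAB.** There are $A\ge2$ actions. Action $a$ has a reward distribution on $[0,1]$, with mean $\mu_a$ and standard deviation $\sigma_a\le 1/2$. We fix an optimal action $\star$ and write $\Delta_a=\mu_\star-\mu_a$.

**Multi-agent MAB.** The model is that of [1]. The agents are the $m\ge2$ vertices of a connected undirected graph with distance $d$ and diameter $D$. In each of $T\ge2$ rounds, every agent plays an action, receives a fresh reward, and exchanges messages with her neighbors.

A *point* is a pair $x=(v,t)$ of an agent and a round, and $a_x$ is the action played there.

**Regret definition.** The individual regret of $v$ is $\mathfrak R_T^v=\sum_{t\le T}\mathbb E\,\Delta_{a_{(v,t)}}$.

**Messages and views.** Agents forward all observed rewards and nothing else. At $x=(v,t)$, the agent therefore knows the actions and rewards in her *view*
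$$P(x)=\{(u,s): s<t,\ s+d(u,v)\le t\}.$$
If $s+d(u,v)\le t$, then $P(u,s)\subseteq P(v,t)$.

A set $U$ of points is *closed* if $P(y)\subseteq U$ for all $y\in U$. Views are closed. Let $n_a(U)$ be the number of plays of $a$ in $U$, and $S_a(U)$ the sum of their rewards. An *exposure order* is a deterministic ordering of all $mT$ points in which every prefix is closed.

**Conventions.** We set $\iota=\log(3mTA)$. The letters $c$ and $C$ denote positive constants that may change between lines. They depend only on the policy parameter $\kappa$ of Section 4, and in Section 6 also on $\mu_0$.

## 3 Warm-up: UCB1 without noise

UCB1 plays an unseen action if there is one. Otherwise it maximizes $S_a/n_a+\sqrt{2\log(t)/n_a}$ over its view. We first show that this rule has no built-in synchronization. A remote agent can keep exploring because she compares old counts with the current clock.

**Theorem 1.** *Let $D\ge1000\log T$, $T\ge4D$ and $m=D^2$. There are a graph with $m$ agents and two actions with deterministic rewards such that, under UCB1, some agent has regret at least $\sqrt T/(16m^{1/4})$.*

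For $T=m$ this is $\Omega(T^{1/4})$, whereas the regret of Coop-SE is at most logarithmic.

*Proof.* Take a path of $D$ agents, the *handle*. Let $v$ be one end, and attach $m-D$ leaves to the other end. The diameter is $D$. Action 1 pays $\Delta=(58DT)^{-1/2}$ and action 2 pays $0$. Put
$$\phi(U)=n_2(U)^{-1/2}-n_1(U)^{-1/2},\qquad \theta_t=\Delta/\sqrt{2\log t}.$$
An agent who has seen both actions plays 2 in round $t$ only if her view has $\phi\ge\theta_t$. She plays 1 only if it has $\phi\le\theta_t$. After two rounds every agent has seen both actions.

Fix $t\in[T/2,T]$ and $x=(v,t)$. Let $s$ be the last round up to $t-D$ in which some agent plays 2. If a leaf plays 2 during $(s-D,s]$, let $y$ be a latest such point. Otherwise let $y$ be any point of round $s$ that plays 2. In both cases $P(y)\subseteq P(x)$.

Consider the plays of 2 in $P(x)\setminus P(y)$. Those on the handle occur in rounds $(s-2D,s]\cup(t-D,t)$, so there are at most $3D^2$ of them. Those on leaves occur in the round of $y$ or the round before, so there are at most $2m$. Hence
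$$n_2(P(x))\le n_2(P(y))+5D^2 .$$

Suppose $v$ plays 1 at $x$, so that $\phi(P(x))\le\theta_t$. Her view contains at least $m(t-D)\ge2\theta_t^{-2}$ samples. One of the two counts is thus at least $\theta_t^{-2}$, and in either case $n_2(P(x))\ge\theta_t^{-2}/4$. It follows that $n_2(P(y))\ge\theta_t^{-2}/8$. Since $y$ plays 2 in a round no later than $t-D$,
$$\theta_{t-D}-\theta_t\le\phi(P(y))-\phi(P(x))\le\tfrac52D^2\,n_2(P(y))^{-3/2}\le57D^2\theta_t^3 .$$
On the other hand, convexity of $t\mapsto\theta_t$ gives
$$\theta_{t-D}-\theta_t\ge\frac{D\theta_t}{2t\log t}=\frac{D\theta_t^3}{t\Delta^2}\ge58D^2\theta_t^3 .$$
This is a contradiction. So $v$ plays 2 throughout $[T/2,T]$, and her regret is at least $T\Delta/2\ge\sqrt T/(16m^{1/4})$. ∎

## 4 Index policies and individual regret guarantees

**Definition 1.** An *index policy* has a parameter $\kappa\ge0$ and a bonus $b_a(U)\ge0$, determined by the history of the closed set $U$. We require $b_a(U)\le b_a(U')$ whenever $U\subseteq U'$. The index is
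$$I_a(U)=\frac{S_a(U)+b_a(U)}{n_a(U)+\kappa}\quad\text{if }n_a(U)\ge1,$$
and a fixed default value otherwise.

> **Algorithm 1: index policy with message passing, for agent $v$.** In each round $t$:
> 1. Play an action that maximizes $I_a(P(v,t))$, breaking ties uniformly at random.
> 2. Send the new reward and all newly received rewards to the neighbors, and receive theirs.

All agents use the same policy. We study three.

- **UCB1:** $\kappa=0$, default $+\infty$, and $b_a(U)=\sqrt{2n_a(U)\log t(U)}$, where $t(U)$ is one plus the last round in $U$.
- **UCB-V:** $\kappa=0$, default $+\infty$, and $b_a(U)=2\sqrt{\iota Q_a(U)}+6\iota$. Here $Q_a(U)=\min_z\sum(r-z)^2$, summed over the rewards $r$ of $a$ in $U$.
- **Greedy:** any $\kappa\ge0$, a default $\mu_0\in[0,1]$, and $b_a=\kappa\mu_0$. For $\kappa=0$ the index is the empirical mean. The family also contains the posterior mean of Bernoulli rewards under any common Beta prior.

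The *radius* of action $a$ after $n$ samples is
$$\rho_a(n)=\sigma_a/\sqrt n+1/n,\qquad\rho_a(0)=\infty .$$
We write $\rho_x=\rho_{a_x}(n_{a_x}(P(x)))$ for the radius of the action played at $x$, and define
$$K(\rho)=\max_v\sum_{t\le T}\mathbb P\big(\rho_{(v,t)}>\rho\big).$$

**Definition 2.** For $\Lambda\ge1$, a policy is *$\Lambda$-accurate* on an instance if two conditions hold.

1. $|I_a(U)-\mu_a|\le\Lambda$ whenever $n_a(U)\ge1$.
2. For each exposure order, with probability at least $1-1/(mT)$, all prefixes $U$ and all actions $a$ satisfy $|I_a(U)-\mu_a|\le\Lambda\rho_a(n_a(U))$.

UCB-V and Greedy are $C\iota$-accurate on every instance. UCB1 is $C\iota/\sigma_{\min}$-accurate, where $\sigma_{\min}=\min_a\sigma_a$ (Lemma 1).

**Theorem 2 (synchronization).** *If all agents play a $\Lambda$-accurate index policy on a connected graph, then for every $\rho\in[1/(mT),1]$,*
$$K(\rho)\le C\Lambda\iota^3\Big(\frac A\rho+\frac A{m\rho^2}\Big).$$

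For constant variances, this says that an agent makes only $\tilde O(A\sqrt N+AN/m)$ plays of actions that she has seen fewer than $N$ times. This is the order of the load on a path whose agents all act identically.

**Theorem 3 (UCB).** *If all agents play UCB-V on a connected graph, then every agent $v$ has*
$$\mathfrak R_T^v\le C\iota^6\Big(\sqrt{AT/m}+A\Big).$$
*If the optimal action is unique, then also*
$$\mathfrak R_T^v\le C\iota^8\sum_{\Delta_a>0}\frac1{m\Delta_a}+C\iota^6A .$$
*For UCB1, both bounds hold after multiplication by $\sigma_{\min}^{-3}$.*

The term $\sqrt{AT/m}$ is unavoidable even on the complete graph; see [1].

**Theorem 4 (Greedy).** *If all agents play Greedy on a connected graph of diameter $D$, then every agent $v$ has*
$$\mathfrak R_T^v\le C\iota^{18}A+T\max\{\Delta_a:\Delta_a\le C\iota^{17}A/D\}.$$
*In particular, $\mathfrak R_T^v=\tilde O(A+AT/D)$.*

The only randomness in Greedy is tie-breaking, which makes the first action uniform. These initial samples do not explain the theorem. On a long path they give accuracy $\sqrt{A/t}$ by round $t$, and hence only a bound of order $\sqrt{AT}$. We prove that the optimal action is known to accuracy $\tilde O(A/t)$.

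## 5 Individual regret analysis

This section outlines the arguments. Complete proofs are in the appendix.

**Followers.** Suppose the variances are constant and $v$ plays an action $a$ of radius about $\rho$. Let $\gamma$ be the margin by which its index leads. One sample moves the index by about $\rho^2$, so it takes about $j^2$ samples to move it by $\gamma$, where $j=\gamma/\rho^2$.

Consider $j$ nearby agents during $j$ rounds, starting when $v$'s view reaches them. Either many of these $j^2$ points play $a$, or the margin has vanished in many of their views. In both cases the margin fluctuates at scale $\gamma$.

**Near-ties are a limited resource.** A smoothed maximum of the indices is a convex function of processes that are martingales up to a controlled downward drift. Each such fluctuation therefore raises its expectation by order $\gamma$. The total available increase is $\tilde O(A\rho)$. So there are $\tilde O(A\rho/\gamma)$ such episodes, each lasting $\gamma/\rho^2$ rounds. Their total length is $\tilde O(A/\rho)$, whatever the margin.

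Two difficulties remain. The followers' views are not nested, so no single filtration contains them all. We average over filtrations, each passing through one follower per episode. Also, actions with far fewer samples fluctuate too much to enter the potential. We handle them by induction on the radius, which is possible because the claim holds for every agent.

**From overestimation to regret.** The regret at a point $x$ satisfies
$$\Delta_{a_x}\le\big(\mu_\star-I_\star(P(x))\big)+\big(I_{a_x}(P(x))-\mu_{a_x}\big).\tag{1}$$
Theorem 2 controls the second term. For UCB the first term is rarely positive, and Theorem 3 follows.

**Why Greedy does not abandon the optimal action.** Theorem 2 also shows that the optimal action is rarely overestimated by much. The sum of its centered rewards has mean zero. So if the action is usually underestimated and abandoned, this must be balanced by rare histories in which it is sampled heavily.

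Distant parts of a shortest path have independent histories, and their rare events seldom coincide. Their contributions therefore add almost without cancellation. Iterating over scales shows that, by round $t\le D$, the optimal action has radius $\tilde O(A/t)$.

## 6 Lower bounds

Let $m_v$ be the number of agents within distance $T$ of $v$.

**Theorem 5.** *Suppose all agents play Greedy with $\mu_0<1$.*

*(a) For every graph and every agent $v$, some instance has $\mathfrak R_T^v\ge cT\min\{1,A/m_v\}$.*

*(b) On the complete graph, some instance has $\mathfrak R_T^v\ge cT\min\{1,\sqrt{A/m}\}$.*

On a path, $m_v\le\min\{2T+1,D+1\}$. Part (a) then gives $\Omega(\min\{T,A+AT/D\})$, which matches Theorem 4. It also shows that for $T\ge m$, no graph on $m$ vertices has a better worst-case guarantee for Greedy than the path, up to logarithms. For $T=m\ge A$, the regret is $\tilde O(A)$ on the path and can be $\Omega(\sqrt{AT})$ on the complete graph.

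*Proof.* (a) Let $p=\min\{1,(A-1)/(4m_v)\}$. Action 1 pays $1$ with probability $p$, and $\mu_0$ otherwise. Every other action pays $\mu_0+\Delta$, where $\Delta=p(1-\mu_0)/2$ is also its gap.

Consider an auxiliary run with the same tie-breaking, in which action 1 always pays $\mu_0$. Its index is then always $\mu_0$, while any other action that has been seen has a larger index. So an agent plays action 1 in round $t$ only if she has chosen it from an $A$-way tie in every round so far. This has probability at most $A^{-t}$.

The expected number of plays of action 1 in $P(v,T)$ is therefore at most $m_v/(A-1)$. The real run agrees with the auxiliary run on $P(v,T)$ unless one of these plays pays $1$, which has probability at most $1/4$. In every round, $v$ thus plays action 1 with probability at most $3/4$. Her regret is at least $T\Delta/4$.

(b) By (a), we may assume that $N=m/A$ exceeds a large constant. Rescaling $[\mu_0,1]$ to $[0,1]$, we may also assume $\mu_0=0$. Let action 1 be Bernoulli$(1/2)$, and let all other actions pay $1/2-\Delta$, where $\Delta=N^{-1/2}$.

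By Chebyshev's inequality, with probability at least $1/2$, actions 1 and 2 are each played between $N/2$ and $2N$ times in round one. Given such counts, the central limit theorem shows that the empirical mean of action 1 is below $1/2-2\Delta$ with probability at least $c$. Its index is at most this empirical mean. The index of action 2 is at least $1/2-\Delta-2\kappa/N\ge1/2-2\Delta$, and it never decreases. All agents share the same view, so action 1 is never played again. ∎

## 7 Future work

The powers of the logarithm are the most visible weakness of these bounds. It would also be useful to find the exact dependence of UCB1 on the noise level, between Theorems 1 and 3.

For Greedy with $\mu_0<1$, the additive term $A$ is necessary. We do not know whether it is necessary for UCB-V with random tie-breaking; the general lower bound of [1] is $\sqrt A$.

Finally, our argument uses a common index. Agents with different priors or bonuses can disagree even when their views are equal, and handling them needs a new idea.

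## Appendix A. The good event

Attach to each point an independent tie-breaking seed and an independent reward for each action. We use three facts.

- The history of a closed set depends only on the variables attached to its points. Disjoint closed sets therefore have independent histories.
- Any increasing chain of closed sets consists of prefixes of some exposure order: list each successive difference by round.
- Along an exposure order, let $\mathcal F_i$ be generated by all seeds and the first $i$ rewards obtained. The action at step $i$ is $\mathcal F_{i-1}$-measurable, and its reward is a fresh sample. So the successive rewards of each action form an initial segment of an i.i.d. sequence.

A reward minus its mean is denoted by $\xi$, so $|\xi|\le1$.

**Lemma 1.** *UCB-V and Greedy are $C\iota$-accurate, and UCB1 is $C\iota/\sigma_{\min}$-accurate. Under UCB1 and UCB-V, every agent $v$ satisfies*
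$$\sum_{t\le T}\mathbb P\big(I_\star(P(v,t))<\mu_\star\big)\le C\iota .$$

*Proof.* Both $\xi$ and $\xi^2$ have variance at most $\sigma_a^2$. By Bernstein's inequality and a union bound, with probability at least $1-1/(mT)$, the first $n$ samples of every action $a$ satisfy
$$\Big|\sum\xi\Big|\le C(\sigma_a\sqrt{n\iota}+\iota),\qquad\sum\xi^2\le2n\sigma_a^2+C\iota$$
for all $n\le mT$. Since $Q_a\le\sum\xi^2$, this gives condition 2 of Definition 2 for UCB-V and Greedy. For UCB1, use also $b_a/n\le\sqrt{2\iota/n}\le\sqrt{2\iota}\,\rho_a(n)/\sigma_{\min}$. Condition 1 is immediate in all three cases.

For the last claim under UCB-V, we use [6, Theorem 1]. For $n$ i.i.d. variables in $[0,1]$ with empirical variance $Q/n$, it states that the empirical mean is within $(\sqrt{2Qz}+3z)/n$ of the mean with probability at least $1-3e^{-z}$. Take $z=2\iota$ and a union bound over $n\le mT$. Each term of the sum is then at most $1/T$.

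Under UCB1, the event requires $\sum\xi<-\sqrt{2n\log t}$ for some $n\le mT$. By Hoeffding's maximal inequality, each range $2^k\le n<2^{k+1}$ contributes probability at most $t^{-2}$. There are at most $C\iota$ ranges. ∎

## Appendix B. Proof of the main theorem

### B.1 Definitions

Fix a nonempty set $J$ of actions, a radius $\rho\in[1/(mT),1]$, and a larger radius $\rho'$.

An action $a\in J$ is *settled* in $U$ if $\rho_a(n_a(U))\le\rho'$. Let $H(U)$ be the set of settled actions; it grows with $U$. A point $y$ is *stray* if $a_y\notin H(P(y))$. Put
$$E=\max_u\sum_{t\le T}\mathbb P\big((u,t)\text{ is stray}\big).$$

Fix an agent $v$. A point $x=(v,t)$ is *critical* if it is not stray, $\rho_x>\rho$, and $n_{a_x}(P(x))\ge2/\rho$. Note that
$$n\ge2/\rho\ \text{ and }\ \rho_a(n)>\rho\quad\Longrightarrow\quad\sigma_a^2/n>\rho^2/4\ \text{ and }\ n<1/\rho^2.\tag{2}$$

**Margins.** For $a\in H$, let $q_{a,H}(z)=\max(\{0\}\cup\{z_{a'}:a'\in H\setminus\{a\}\})$. For a critical point $x$, take $a=a_x$ and $H=H(P(x))$, and define for closed $U\supseteq P(x)$
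$$\Gamma_x(U)=I_a(U)-q_{a,H}(I(U)),\qquad\Gamma_x=\Gamma_x(P(x))\in[0,\Lambda+1].$$
The *level* of $x$ is the least integer $k\ge0$ with $\Gamma_x\le2^k\rho^2$.

Fix a level $k$, and let $\mathcal C_x$ be the event that $x$ is critical of level $k$. Set
$$\gamma=2^k\rho^2,\quad j=\min\{2^k,\lceil2/\rho\rceil\},\quad j_1=\min\{j,m\},\quad j_2=\lceil j^2/j_1\rceil,\quad\ell=3j_2 .$$
Since $j_2\le j+j^2/m$ and $j\le\min\{\gamma/\rho^2,3/\rho\}$,
$$\ell\le C\min\Big\{\frac\gamma{\rho^2},\frac1\rho\Big\}\Big(1+\frac1{m\rho}\Big).\tag{3}$$

**Followers.** List the agents as $u_0=v,u_1,\dots$ by distance from $v$. Connectivity gives $d(u_p,v)\le p$. An *offset* is a pair $o=(p,p')$ with $0\le p<j_1$ and $0\le p'<j_2$. For $x=(v,t)$ with $t\le T-\ell$, put
$$x^o=(u_p,\,t+p+p'),\qquad x^+=(v,\,t+\ell).$$
The points $x^o$ are the *followers* of $x$. They are distinct, and there are at least $j^2$ of them. They lie in the *block* $P(x^+)\setminus P(x)$ and satisfy $P(x)\subseteq P(x^o)\subseteq P(x^+)$.

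**Events.** We say that $x$ has a *transition* if, between $P(x)$ and $P(x^+)$, the radius of some action in $J$ falls from above $\rho$ to at most $\rho$, or from above $\rho'$ to at most $\rho'$. At most $2|J|\ell$ points of $v$ have a transition.

Let $\mathcal M_x$ be the event that $a_x$ is played at least $j^2/4$ times in the block and still has radius above $\rho$ in $P(x^+)$. Finally, let
$$\mathcal W_{x,o}=\mathcal C_x\cap\Big(\mathcal M_x\cup\big\{|\Gamma_x(P(x^o))-\Gamma_x|\ge\gamma/2\big\}\Big).$$

### B.2 Proof of Theorem 2

**Lemma 2.** *For $x=(v,t)$ with $t\le T-\ell$,*
$$\mathbf 1[\mathcal C_x]\le\mathbf 1[x\text{ has a transition}]+\frac4{3j_1j_2}\sum_o\big(\mathbf 1[x^o\text{ is stray}]+\mathbf 1[\mathcal W_{x,o}]\big).$$

*Proof.* Assume $\mathcal C_x$ holds and there is no transition. If $\mathcal M_x$ holds, then so does every $\mathcal W_{x,o}$. This covers $k=0$, where the only follower is $x$ itself.

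Otherwise $k\ge1$, and at least three quarters of the followers play an action other than $a_x$. If such a follower $x^o$ is not stray, its action belongs to $H(P(x^o))=H(P(x))$. Then $\Gamma_x(P(x^o))\le0$, whereas $\Gamma_x>\gamma/2$. So $\mathcal W_{x,o}$ holds. ∎

**Lemma 3.** *Fix an offset $o$ and a residue modulo $\ell$. Summing over the points $x=(v,t)$ with $t\le T-\ell$ in this residue class,*
$$\sum_x\mathbb P(\mathcal W_{x,o})\le C\Lambda\iota|J|\rho'/\gamma .$$

*Proof.* For these points, the sets $P(x)\subseteq P(x^o)\subseteq P(x^+)$ form one chain. Choose an exposure order through it. Write $I_i$ and $H_i$ for the index vector and the settled set after $i$ steps.

**Step 1: drift.** Suppose step $i$ samples an action $a'\in H_{i-1}$, with centered reward $\xi_i$. Let $\nu_i$ be its new count plus $\kappa$, and put $\eta_i=|I_{a',i-1}-\mu_{a'}|/\nu_i$. Because the bonus is nondecreasing,
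$$I_{a',i}\ \ge\ I_{a',i-1}+\frac{\mu_{a'}+\xi_i-I_{a',i-1}}{\nu_i}\ \ge\ I_{a',i-1}+\frac{\xi_i}{\nu_i}-\eta_i .\tag{4}$$
At all other steps put $\eta_i=0$. The index of an action does not decrease at a step that samples a different action.

Let $R=\max_i\max_{a'\in H_i}|I_{a',i}-\mu_{a'}|$, with an empty maximum equal to zero. Accuracy gives the first bound below. Summing the harmonic series for each action gives the second.
$$\mathbb ER\le\Lambda\rho'+\frac{\Lambda}{mT}\le2\Lambda\rho',\qquad\sum_i\eta_i\le\iota|J|R .\tag{5}$$

Call a function of the coordinates in $H$ *admissible* if it is convex, nondecreasing, and 1-Lipschitz in the supremum norm. By (4) and Jensen's inequality:

$(*)$ If $H=H(P(x))$ and $f$ is admissible and chosen at the start of the block of $x$, then $f(I_i)+\sum_{i'\le i}\eta_{i'}$ is a submartingale during the block.

**Step 2: the potential.** Let $h(s)=\sqrt{s^2+\gamma^2}$ and $F(s,s')=\frac12(s+s'+h(s-s'))$. Define
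$$f_{a,H}(z)=F(z_a,q_{a,H}(z)),\qquad\Phi_H=\max_{a\in H}f_{a,H},\qquad\Phi_\emptyset=0 .$$
The function $F$ is symmetric and convex, and its partial derivatives are nonnegative and sum to one. Hence $f_{a,H}$ and $\Phi_H$ are admissible. Also, $\Phi_H(z)=f_{a,H}(z)$ when $z\ge0$ and $z_a$ is a largest coordinate in $H$.

With $H=H(P(x))$, the *gain* of the block is
$$Y_x=\Phi_H(I(P(x^+)))-\Phi_H(I(P(x)))+\sum_{i\text{ in the block}}\eta_i .$$
Group consecutive blocks with the same $H$. There are at most $|J|+1$ groups, and in each the differences of $\Phi_H$ telescope to at most $2R$. By (5),
$$\sum_x\mathbb EY_x\le C\Lambda\iota|J|\rho' .\tag{6}$$

Let $\mathbb E_x$ and $\mathbb P_x$ denote conditioning at the start of the block. By $(*)$, $\mathbb E_xY_x\ge0$. The event $\mathcal C_x$ is known at the start of the block. So by (6) it suffices to prove that, on $\mathcal C_x$,
$$\mathbb E_xY_x\ge c\gamma\,\mathbb P_x(\mathcal W_{x,o}).\tag{7}$$

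**Step 3: stopping.** Assume $\mathcal C_x$, and put $a=a_x$ and $f=f_{a,H}$. Number the steps from the start of the block, and let $G_i=I_{a,i}-q_{a,H}(I_i)$. Then $G_0=\Gamma_x\in[0,\gamma]$.

We say that the margin *exits* if $|G_i-G_0|\ge\gamma/2$ at some step of the block. Let $\tau$ be the first such step, or the last step if there is none. We have $\Phi_H\ge f$, with equality at step $0$. So $(*)$ gives
$$\mathbb E_xY_x\ \ge\ Y':=\mathbb E_x\Big[f(I_\tau)-f(I_0)+\sum_{i\le\tau}\eta_i\Big].$$

Let $\mathrm{Br}(s',s)=h(s')-h(s)-h'(s)(s'-s)$. Since $h$ is convex and $h''\ge c/\gamma$ on $[-3\gamma,3\gamma]$,
$$\mathrm{Br}(s',s)\ge c\min\{(s'-s)^2/\gamma,\ |s'-s|\}\qquad\text{for }|s|\le2\gamma .\tag{8}$$

**Step 4: the gain from an exit.** Let $\alpha=(1+h'(G_0))/2\in[0,1]$ and $\varphi(z)=\alpha z_a+(1-\alpha)q_{a,H}(z)$. Then
$$f(I_\tau)-f(I_0)=\varphi(I_\tau)-\varphi(I_0)+\tfrac12\mathrm{Br}(G_\tau,G_0).$$
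The function $\varphi$ is admissible. Applying $(*)$ to $\varphi$ and (8) to the last term gives
$$Y'\ge c\gamma\,\mathbb P_x(\text{exit}).$$

**Step 5: the gain from many samples.** Consider a step $i\le\tau$ that samples $a$ and leaves its radius above $\rho$. Whether this happens is known before the step, and $|G_{i-1}|\le2\gamma$. By (4), (8) and (2), the conditional expected increment of the submartingale $f(I_i)+\sum_{i'\le i}\eta_{i'}$ is at least
$$\tfrac12\,\mathbb E\big[\mathrm{Br}(G_{i-1}+\xi_i/\nu_i,\,G_{i-1})\mid\mathcal F_{i-1}\big]\ \ge\ c\,\frac{\sigma_a^2}{\nu_i}\min\Big\{\frac1{\nu_i\gamma},1\Big\}\ \ge\ \frac{c\rho^4}{\gamma}.$$
Here we used $|\xi_i|\ge\xi_i^2$ and $\gamma\ge\rho^2$. At every other step, the conditional expected increment is nonnegative.

On $\mathcal M_x$ without an exit, there are at least $j^2/4$ such steps. By (2), $\mathcal M_x$ is possible only if $j<2/\rho$, in which case $j=\gamma/\rho^2$. Hence
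$$Y'\ge c\gamma\,\mathbb P_x(\mathcal M_x\text{ and no exit}).$$

Because $P(x^o)$ is a prefix of the order, $\mathcal W_{x,o}$ implies either $\mathcal M_x$ or an exit. Steps 4 and 5 therefore give (7). ∎

**Lemma 4.** *There is a constant $C_0\ge1$ such that*
$$K(\rho)\le C_0\iota E+C\Lambda\iota^2|J|\,\frac{\rho'}\rho\Big(\frac1\rho+\frac1{m\rho^2}\Big).$$

*Proof.* If $\Lambda>T$, the claim follows from $K(\rho)\le T$. Otherwise there are at most $C\iota$ levels.

A point of $v$ with $\rho_x>\rho$ is stray, is critical, or plays an action of $J$ seen fewer than $2/\rho$ times. The first kind contributes at most $E$. The third contributes at most $3|J|/\rho$, since $v$ sees her own samples.

For the critical points of one level, sum Lemma 2 over $t\le T-\ell$ and count the last $\ell$ rounds separately. For a fixed offset, the followers are distinct points of a single agent, so at most $E$ of them are stray in expectation. Apply Lemma 3 to each of the $\ell$ residues. The expected number of critical points of this level is at most
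$$\ell+2|J|\ell+\tfrac43E+C\ell\Lambda\iota|J|\rho'/\gamma .$$
Now use (3) and sum over the levels. ∎

**Proof of Theorem 2.** Put $\lambda=2C_0\iota$ and $\psi(\rho)=\rho K(\rho)$. Apply Lemma 4 with $\rho'=\lambda\rho$ and with $J$ the set of all actions. Then $E=K(\lambda\rho)$, so
$$\psi(\rho)\le\tfrac12\psi(\lambda\rho)+C\Lambda\iota^3|J|\Big(1+\frac1{m\rho}\Big).\tag{9}$$
Since $\rho_a(2)<1$, we have $K(\rho)\le2A$ for $\rho\ge1$. Thus $\psi\le2A\lambda$ on $(1,\lambda]$. Iterating (9) until the radius exceeds $1$ proves the theorem. ∎

## Appendix C. Proofs for UCB

**Proof of Theorem 3.** Let $\Lambda$ be as in Lemma 1. Call a point $x$ *bad* if $\Delta_{a_x}>\Lambda\rho_x$. By (1) and Lemma 1, each agent has at most $C\iota$ bad points in expectation. At every other point, $\Delta_{a_x}\le\Lambda\min\{1,\rho_x\}$. Hence, for any $\rho_0\in[1/(mT),1]$,
$$\mathfrak R_T^v\le C\iota+\Lambda\Big(T\rho_0+\int_{\rho_0}^1K(\rho)\,d\rho\Big).$$
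With $\rho_0=\min\{1,\sqrt{A/(mT)}\}$, Theorem 2 bounds this by $C\Lambda^2\iota^4(\sqrt{AT/m}+A)$.

Now assume the optimal action is unique. Let $\mathcal H=\sum_{\Delta_a>0}1/\Delta_a$, let $\Delta_{\min}$ be the smallest positive gap, and set $\rho_0=\max\{\Delta_{\min}/(2\Lambda),1/(mT)\}$. For $\rho\in[\rho_0,1]$, apply Lemma 4 with
$$\rho'=\lambda\rho,\qquad J=\{a:\Delta_a\le\Lambda\lambda\rho\}.$$
A stray point with $\rho_x\le\lambda\rho$ is bad. So $E\le K(\lambda\rho)+C\iota$, and (9) still holds.

The set $J$ contains a suboptimal action and exactly one optimal action. Therefore $|J|\le\min\{A,2\Lambda\lambda\rho\mathcal H\}$. Iterating (9) yields
$$\psi(\rho)\le C\Lambda\iota^3(A+\Lambda\iota\mathcal H/m)\qquad\text{for }\rho\in[\rho_0,1].$$

A point that is not bad and plays a suboptimal action has $\rho_x\ge\Delta_{\min}/\Lambda$. So it has either $\rho_x>\rho_0$ or $\rho_x\le1/(mT)$. Consequently,
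$$\mathfrak R_T^v\le C\iota+\Lambda\Big(1+\psi(\rho_0)+\int_{\rho_0}^1\frac{\psi(\rho)}\rho\,d\rho\Big)\le C\Lambda^2\iota^4\Big(A+\frac{\Lambda\iota\mathcal H}m\Big).$$
Substituting the values of $\Lambda$ completes the proof. ∎

## Appendix D. Proofs for Greedy

### D.1 Definitions

Here $\Lambda=C\iota$ and all indices lie in $[0,1]$. We abbreviate $\mu=\mu_\star$, $\sigma=\sigma_\star$ and $n=n_\star$. By Theorem 2, every agent $u$ satisfies
$$\sum_{t\le T}\mathbb E\big(\min\{1,\rho_{(u,t)}\}-1/m\big)^+\le\int_{1/m}^1K(\rho)\,d\rho\le C\iota^5A .\tag{10}$$
In the view of any point $x$ we have $I_\star-\mu\le I_{a_x}-\mu_{a_x}$. By accuracy, this is at most $\Lambda\min\{1,\rho_x\}$ with probability at least $1-1/(mT)$. So for a constant $C_1\ge1$,
$$\sum_{t\le\min\{m,T\}}\mathbb E\big(I_\star(P(u,t))-\mu\big)^+\le B:=C_1\iota^6A .\tag{11}$$

Put $\delta=1/(100\iota)$. For a closed set $U$ and a parameter $\theta\in(0,1/2]$, define
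$$M(U)=\sum\xi,\qquad W(U)=\sum\xi^2,\qquad Z(U)=\prod(1-\theta\xi),$$
where $\xi$ ranges over the centered rewards of $\star$ in $U$. Along any exposure order, $Z$ is a positive martingale with mean one. Hence
$$g(U):=\mathbb E(Z(U)-1)^+=\mathbb E(1-Z(U))^+=\tfrac12\mathbb E|Z(U)-1|$$
is nondecreasing in $U$. It is the total variation distance between the laws of the history of $U$ under the true instance and under a slightly tilted one.

### D.2 Proof of Theorem 4

**Lemma 5.** *Suppose $\theta\le y\le\delta/2$ and $g(U)\le y$. With probability at least $1-4\delta$, both $\theta^2\sigma^2n(U)$ and $\theta^2W(U)$ are at most $20y^2/\delta^2$.*

*Proof.* Take an exposure order with prefix $U$. Let $\tau$ be the first step with $|Z_i-1|>y/\delta$, or $|U|$ if there is none in $U$. Optional stopping gives $\mathbb E|Z_\tau-1|\le2y$. So the threshold is crossed with probability at most $2\delta$.

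Before $\tau$ we have $Z_i\in[1/2,3/2]$. Therefore $|Z_\tau-1|\le y/\delta+3\theta/2\le5y/(2\delta)$, and $\mathbb E(Z_\tau-1)^2\le5y^2/\delta$.

Orthogonality of the martingale increments gives
$$\mathbb E(Z_\tau-1)^2\ge\tfrac14\theta^2\,\mathbb EW_\tau=\tfrac14\theta^2\sigma^2\,\mathbb En_\tau .$$
By Markov's inequality, each of $\theta^2W_\tau$ and $\theta^2\sigma^2n_\tau$ exceeds $20y^2/\delta^2$ with probability at most $\delta$. ∎

For $\sigma>0$ and a sufficiently large constant $C_2$, set
$$w=\lceil C_2B/(\delta^5\sigma^2)\rceil,\qquad t_k=(k+2)2^kw .$$
These times satisfy $t_{k+1}-2^{k+1}w=2t_k$.

**Lemma 6.** *Let $\sigma>0$, $L\ge0$ and $t_L\le T$. If $u_{-t_L},\dots,u_{t_L}$ is a shortest path in the graph, then*
$$\mathbb P\big(n(P(u_0,t_L))\ge4^L/\sigma^2\big)\ge\delta^3/1280 .$$

*Proof.* Choose
$$g_0=2^{-L}\delta^3/320,\qquad\theta=\frac{\delta g_0}{4\kappa+4},\qquad g_k=\big(2(1-7\delta)\big)^kg_0 .$$
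For $k\le L$ we have $g_0\le g_k\le2^kg_0\le\delta^3/320$. Since $L\le\log_2T$, we also have $g_L\ge\delta^3/640$. We prove by induction on $k\le L$ that
$$g(P(u_p,s))\ge g_k\quad\text{whenever }|p|\le t_L-t_k\text{ and }t_k-2^kw<s\le t_k .\tag{12}$$

**Base case.** The view contains the first-round plays of $u_{p-w},\dots,u_{p+w}$, which are independent and uniform. By Chernoff's bound, $n\ge w/A$ with probability at least $1/2$. If $g<g_0$, Lemma 5 would give
$$n\le\frac{20(4\kappa+4)^2}{\delta^4\sigma^2}<\frac wA$$
with probability at least $1-4\delta>1/2$. This is impossible.

**Inductive step.** Take $p$ and $s$ as in (12) for $k+1$. Note that $t_k\le\min\{m,T\}$. By (11), there are deterministic rounds $s_\pm\in(t_k-2^kw,t_k]$ such that the views $U_\pm=P(u_{p\pm t_k},s_\pm)$ satisfy
$$\mathbb E(I_\star(U_\pm)-\mu)^+\le B/(2^kw).$$

Each of these views involves only agents at distance less than $t_k$ from its center, and the two centers are $2t_k$ apart. So the views are disjoint and their histories are independent. Both are contained in $P(u_p,s)$, because $s>2t_k$.

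By induction, $g(U_\pm)\ge g_k$. If either value is at least $2g_k$, monotonicity of $g$ finishes the step. Assume that both are smaller.

Let $U$ be either view, and put $\epsilon=B/(\delta2^kw)\le1$. By Markov's inequality and Lemma 5, with probability at least $1-5\delta$,
$$I_\star(U)-\mu\le\epsilon,\qquad\max\{\theta^2\sigma^2n(U),\ \theta^2W(U)\}\le80g_k^2/\delta^2 .$$
On this event, $M=(n+\kappa)(I_\star-\mu)+\kappa(\mu-\mu_0)\le\epsilon n+2\kappa$. Using $\log(1-z)\ge-z-z^2$ for $|z|\le1/2$, we get
$$1-Z(U)\le-\log Z(U)\le2\kappa\theta+\theta^2W(U)+\theta\epsilon\,n(U).$$
The first term is at most $\delta g_k/2$, and the second is at most $\delta g_k/4$. For the third, use $g_k/\theta\le2^k(4\kappa+4)/\delta$ to obtain
$$\theta\epsilon\,n(U)\le\frac{80(4\kappa+4)B}{\delta^4\sigma^2w}\,g_k\le\frac{\delta g_k}4 .$$
Thus, with $\beta=\delta g_k$, each of $Z(U_\pm)$ is at least $1-\beta$ with probability at least $1-5\delta$.

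For $z_1,z_2\ge1-\beta$, checking the signs of $z_1-1$ and $z_2-1$ shows that
$$z_1z_2-1\ge(1-\beta)\big[(z_1-1)^++(z_2-1)^+\big]-2\beta .$$
Apply this to $Z(U_+\cup U_-)=Z(U_+)Z(U_-)$ on the event that both factors are at least $1-\beta$. Independence gives
$$g(P(u_p,s))\ge g(U_+\cup U_-)\ge(1-\beta)(1-5\delta)\,2g_k-2\beta\ge g_{k+1}.$$
This proves (12).

**From $g$ to the number of samples.** Let $U=P(u_0,t_L)$ and $N=\lceil4^L/\sigma^2\rceil$. Expose $U$, and let $\tau$ be the step of the $N$-th sample of $\star$, or $|U|$ if there is none. The process $Z_i^2/(1+\theta^2\sigma^2)^{n_i}$ is a martingale, so
$$\mathbb E(Z_\tau-1)^2\le(1+\theta^2\sigma^2)^N-1\le4^{L+1}\theta^2 .$$
Therefore $\mathbb E|Z_\tau-1|\le2^{L+1}\theta\le g_L/2$. On the event $n(U)<N$ we have $Z(U)=Z_\tau$. Hence
$$g_L\le\mathbb E(1-Z(U))^+\le\mathbb P(n(U)\ge N)+g_L/2 ,$$
which proves the lemma. ∎

**Lemma 7.** *For every point $x=(v,t)$, with probability at least $1-2/(mT)$,*
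$$\mu-I_\star(P(x))\le C\iota^{17}A/\min\{t,D\}.$$

*Proof.* Let $s=\min\{t,D\}$. The claim is trivial if $s<8A\iota$, so assume otherwise. By accuracy, it suffices to show that $\rho_\star(n(P(x)))\le C\iota^{16}A/s$ with probability at least $1-e^{-\iota}$. Put $q=\lceil1280\iota/\delta^3\rceil\le C\iota^4$.

**Case 1: $\sigma>0$ and $4qt_0\le s$.** Let $L$ be the largest integer with $4qt_L\le s$. Some agent is at distance at least $D/2$ from $v$, so there is a shortest path of length $2qt_L$ starting at $v$. Cut it into $q$ consecutive segments of length $2t_L$.

The views of their midpoints at round $t_L$ are pairwise disjoint. They are contained in $P(x)$, since $t_L+s/2\le t$. By Lemma 6 and independence, $n(P(x))\ge4^L/\sigma^2$ with probability at least $1-e^{-\iota}$. The radius is then at most $2\sigma^22^{-L}$. Maximality of $L$ gives
$$s<4qt_{L+1}\le C\iota^{16}A\,2^L/\sigma^2,$$
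and the bound follows.

**Case 2: $\sigma=0$ or $4qt_0>s$.** Then $\sigma^2\le C\iota^{15}A/s$. The view contains at least $\min\{t,m\}\ge s$ first-round plays. By Chernoff's bound, $n(P(x))\ge s/(2A)$ with probability at least $1-e^{-s/(8A)}\ge1-e^{-\iota}$. The radius is then at most
$$\sigma\sqrt{2A/s}+2A/s\le\sigma^2+3A/s\le C\iota^{15}A/s .\qquad∎$$

**Proof of Theorem 4.** Combine (1), Lemma 7 and accuracy, and use $1/m\le A/D$. There is a constant $C_3$ such that each point $x=(v,t)$ satisfies, with probability at least $1-3/(mT)$,
$$\Delta_{a_x}\le C_3\iota^{17}\Big(\frac At+\frac AD\Big)+\Lambda\big(\min\{1,\rho_x\}-1/m\big)^+ .$$
The rounds in which this fails contribute at most $3$ to the regret.

Let $\varepsilon=2C_3\iota^{17}A/D$. If the inequality holds and $\Delta_{a_x}>\varepsilon$, then
$$\Delta_{a_x}\le2C_3\iota^{17}A/t+2\Lambda\big(\min\{1,\rho_x\}-1/m\big)^+ .$$
Summing over $t$ and using (10), such rounds contribute at most $C\iota^{18}A$. The remaining rounds contribute at most $T\max\{\Delta_a:\Delta_a\le\varepsilon\}$. ∎
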